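# It Doesn't Even Out: Symmetry Breaking in Natural Extensions of UCB with Two Optimal Options

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Upper Confidence Bound (UCB) learner divides its samples evenly between two equally good options. We ask what happens when such learners share rewards over a connected graph. For two optimal Gaussian options, we prove that the even split survives if and only if the graph is complete. On every other graph, almost surely some agent samples an optimal option with lower density zero. We characterize the nondegenerate limiting allocations and show that each occurs with positive probability. A limit need not exist: on every odd cycle of length at least five, the sampling frequencies almost surely fail to converge. The effect also persists for small gaps. On suitable graphs, with probability bounded away from zero, an agent samples the unique optimal option only once in $T$ steps, whereas on its own it would sample it about $T/2$ times.

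## 1 Introduction

In the natural extension of UCB [1] to a group, each agent pools its own rewards with those its neighbors report and then applies the single-agent rule. Madhushani and Leonard [2] point out a side effect of pooling. Reports about the optimal option shrink its exploration bonus, and so push the listener away from it.

On a fixed instance with one optimal option, this push cannot change long-run frequencies, because all other options are sampled only logarithmically often. With two optimal options, an agent that is pushed away from one has somewhere else to go. Its own reports then push its neighbors in the opposite direction. This suggests a question.

*How do agents that share rewards divide their samples between two optimal options?*

Every agent runs the same rule, and that rule splits evenly in isolation, so one might expect an even split. We show that this is wrong on every connected graph except the complete one. Each agent tries to balance the observations it *sees*, and it can do so by specializing in the option that its neighbors neglect. On odd cycles no pattern of specialization is stable, and the frequencies keep changing forever.

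**Related work** The closest result is due to Kalvit and Zeevi [3], who prove the even split for single-agent UCB. Khamaru and Zhang [4] use deterministic limiting sample counts to justify inference from UCB data. Chen and Lu [5] prove a worst-case trade-off between regret and the variability of sample counts. These papers concern one learner. On networks, Kolla et al. [6] bound the number of suboptimal samples taken by natural UCB and show that on large stars the leaves must do their own exploring. We know of no earlier analysis of tied options for networked UCB.

The equilibria below are those of a network game with linear best responses. Its quadratic potential and the destabilizing role of negative eigenvalues are due to Bramoullé, Kranton and D'Amours [7]. Lemma 2 adapts the standard potential argument for fictitious play [8, 9]. The idea that noise excludes unstable limits is classical [10]. The theorem of [10] does not apply here, since our dynamics are discontinuous, the noise enters through decision thresholds, and equilibria can form continua.

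**Key contributions**

- We prove that the even split holds exactly on complete graphs (Theorem 1).
- We give a necessary and sufficient combinatorial condition for a nondegenerate equilibrium to be a possible limit (Theorem 2).
- We determine all possible limits on cycles, including degenerate ones. Odd cycles of length at least five have none (Theorem 3).
- We show that specialization persists when the tie is broken by a gap of order $T^{-1/2}$ (Corollary 2).

## 2 Mathematical Formulation

There are $N\ge2$ options and $K$ agents. The agents are the vertices of a connected undirected graph $G$ with adjacency matrix $A$ and degrees $d_k$. Put $B=I+A$. Two agents are *twins* if they have the same closed neighborhood.

**Assumption 1** *Options 1 and 2 have $\mathcal N(\mu,\sigma^2)$ rewards, with $\sigma_1=\sigma_2=\sigma>0$. Each option $i\ge3$ is sub-Gaussian with variance proxy $\sigma_i^2>0$ and mean $\mu_i<\mu$. All reward draws are independent.*

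Let $n_i^k(t)$ count the samples of option $i$ taken by agent $k$ up to time $t$. Let $N_i^k(t)$ and $\widehat\mu_i^k(t)$ be the number and the average of the rewards from option $i$ that it has observed.

**Definition 1 (Natural Extension of UCB)** *At times $t\le N$ every agent samples option $t$. For $t\ge N$, agent $k$ samples at time $t+1$ the lowest-numbered option maximizing*

$$Q_i^k(t)=\widehat\mu_i^k(t)+\sigma_i\sqrt{\ell_t/N_i^k(t)},\qquad \ell_t=2(\xi+1)\log t .$$

Our results hold for every $\xi>-1$.

**Definition 2 (Communication Rules)** *Under oracle communication, rewards from optimal options are sent immediately to all neighbors. Under full communication, all rewards are.*

Our theorems hold under either rule. Options $i\ge3$ are sampled $O(\log t)$ times, so the allocation is described by

$$y_k(t)=\frac{n_1^k(t)-n_2^k(t)}{t}\in[-1,1].$$

The imbalance in the observations of agent $k$ is $N_1^k(t)-N_2^k(t)=t\,(By(t))_k$.

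**Definition 3 (Equilibria)** *A point $y\in[-1,1]^K$ is an **equilibrium** if $y_k=-\operatorname{sgn}(By)_k$ whenever $(By)_k\ne0$. Agent $k$ is **mixed** if $|y_k|<1$, **specialized** if $|y_k|=1$, and **indifferent** if $(By)_k=0$.*

*An equilibrium is **nondegenerate** if no specialized agent is indifferent. It is **stable** if it is nondegenerate, twins have equal coordinates, and any two adjacent mixed agents are twins.*

## 3 Theoretical Results

**Theorem 1 (Symmetry Breaking)** *The following hold almost surely.*

1. *If $G$ is complete, then $n_i^k(t)/t\to1/2$ for every $k$ and $i\in\{1,2\}$.*
2. *If $G$ is not complete, then $\liminf_t n_i^k(t)/t=0$ for some $k$ and some $i\in\{1,2\}$.*
3. *If $G$ is not complete, and either $G$ is regular or $B$ is invertible, then $\min_{k,\,i\le2}n_i^k(t)/t\to0$.*

The case $K=1$ covers agents that do not communicate.

**Theorem 2 (Nondegenerate Limits)**

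1. *Almost surely, every accumulation point of $y(t)$ is an equilibrium, and if $y(t)$ converges to a nondegenerate equilibrium then that equilibrium is stable.*
2. *Let $y^*$ be stable. With positive probability, $y(t)\to y^*$ and each specialized agent samples the other optimal option exactly once.*

**Theorem 3 (Cycles)** *Let $G$ be a cycle with $K\ge4$. Almost surely, if $y(t)$ converges then its limit alternates between $+1$ and $-1$. In particular, for odd $K\ge5$, almost surely $y(t)$ does not converge.*

The proofs are in Appendices A, B and C.

**Corollary 1 (Complete Bipartite Graphs)** *Let $G$ be complete bipartite with $K\ge3$. Almost surely one side samples option 1 with frequency tending to one, and the other side does the same with option 2.*

**Proof of Corollary 1** Let the sides have sizes $a$ and $b$. The eigenvalues of $B$ are $1$ and $1\pm\sqrt{ab}$, so Theorem 1(3) applies. At an equilibrium, $y_k$ is the projection of $-(Ay)_k$ onto $[-1,1]$. Hence $y$ is constant on each side. If $y\ne0$, the two values have opposite signs and magnitudes satisfying $s=\min(1,bs')$ and $s'=\min(1,as)$. Since $ab>1$, this forces $s=s'=1$. There are thus only two possible accumulation points, and $y(t)$ converges because its steps tend to zero. ∎

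**Corollary 2 (Small Gaps)** *Use full communication and let $y^*$ be stable. Lower the mean of option 2 by $\Delta\in(0,\sigma/\sqrt T]$. There is $p>0$, independent of $T\ge N$ and $\Delta$, such that with probability at least $p$ every agent with $y_k^*=-1$ samples the unique optimal option exactly once up to time $T$. Without communication, $n_1^k(T)/T\to1/2$ in probability.*

The proof is at the end of Appendix B.

## 4 Examples

Suppose $G$ has no twins. At a stable equilibrium, a mixed agent has only specialized neighbors. Its coordinate is therefore an integer, and hence zero. So the stable equilibria are the labelings by $\{+1,0,-1\}$ in which:

- each specialized agent has at least two more neighbors of the opposite sign than of its own sign;
- each agent labeled $0$ has equally many neighbors of the two signs, and none labeled $0$.

For example, the two proper colorings of a bipartite graph with minimum degree at least two are stable. Corollary 2 thus applies to even cycles, and to grids and hypercubes of dimension at least two.

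The pentagon illustrates Theorem 3. Every point $(-1,s,1-s,-1,1)$ with $0\le s\le1$ is an equilibrium. For $0<s<1$, the two mixed agents see balanced counts whatever the value of $s$. Their division of labor is then decided by their estimation errors. These errors tend to zero, but their difference keeps changing sign.

## 5 Discussion and Conclusion

When two options are tied, the repulsion identified in [2] determines the leading-order allocation. Isolated agents split evenly, and so do fully connected ones. Every connected network in between breaks the symmetry.

We have treated two tied Gaussian options with equal variances. On general graphs we have not classified degenerate limits. We also do not know whether $y(t)$ converges almost surely on every even cycle.

## A Proof of Theorem 1

We first set notation and prove five lemmas. Normalize $\mu=0$ and $\sigma=1$, and write $|\cdot|$ for the Euclidean norm. A subscript $M$ selects the coordinates, or rows, in a set $M$. Put

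$$r_t=\frac t{\ell_t},\qquad \nu_t=\frac t{\sqrt{\ell_t}},\qquad \epsilon_t=\sqrt{\frac{\log\log (t+16)}{\ell_t}},\qquad \Gamma=\operatorname{diag}\big(\sqrt{2(d_k+1)}\big)B .$$

Let $\zeta_k(t)=1$ if $Q_1^k(t)\ge Q_2^k(t)$, and $\zeta_k(t)=-1$ otherwise. Put $u(t)=\sum_{s=N}^{t-1}\zeta(s)$. Twins see the same data on options 1 and 2, so their values of $\zeta$ always agree.

For $i=1,2$, let $w_i(t)\in\mathbb R^K$ list the sums of the agents' own rewards from option $i$. These are martingales whose increments have conditional variance at most one in each coordinate. Put

$$Z_t=1+\big(|w_1(t)|+|w_2(t)|\big)/\sqrt t .$$

Let $\gamma_k(t)$ be the reward of agent $k$ at time $t$ if it samples option 1, minus that reward if it samples option 2, and a fresh standard normal otherwise. Then $S(t)=\sum_{s\le t}\gamma(s)$ is a standard Gaussian random walk in $\mathbb R^K$. Its increments after $t$ are independent of the history $\mathcal F_t$.

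By the law of the iterated logarithm, there is almost surely a finite $\Lambda$ such that, for all $i,k,n$,

$$\big|\text{sum of the first $n$ centered rewards of agent $k$ from option $i$}\big|\le\Lambda\sqrt{n\log\log(n+16)}. \tag{1}$$

In particular, $Z_t^2=O(\log\log t)$.

Any $\Omega\in\mathcal F_\infty$ can be approximated by events in $\mathcal F_T$. Hence, uniformly over $\mathcal A\in\mathcal F_T$ and $\mathcal B$ independent of $\mathcal F_T$,

$$\mathbb P(\Omega\cap\mathcal A\cap\mathcal B)=\mathbb P(\Omega\cap\mathcal A)\,\mathbb P(\mathcal B)+o(1)\qquad(T\to\infty). \tag{2}$$

**Lemma 1 (Threshold Form)** *Almost surely, options $i\ge3$ are sampled $O(\log t)$ times, and $t\,y(t)=u(t)+O(\log t)$. Moreover, there are vectors $h(t)$ and a deterministic $C$ such that*

$$\zeta_k(t)\,\big(h(t)-Bu(t)\big)_k\ge0\quad\text{for all }k\text{ and }t\ge N, \tag{3}$$

$$\big|h(t)-\sqrt{r_t}\,\Gamma S(t)\big|\le CZ_t^2r_t\quad\text{for all large }t. \tag{4}$$

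*In particular, $|h(t)|=O(t\epsilon_t)$.*

**Proof of Lemma 1** By (1) and Cauchy–Schwarz,

$$Q_i^k(t)=\mu_i+(1+O(\epsilon_t))\,\sigma_i\sqrt{\ell_t/N_i^k(t)}. \tag{5}$$

For large $t$ we have $Q_2^k(t)>0$, so an option $i\ge3$ is chosen only if $N_i^k(t)\le4\sigma_i^2\ell_t/\mu_i^2$. This proves the first two claims.

Fix $k$ and write $N_i=N_i^k(t)$. At large times, (5) shows that option 1 is chosen only if $N_1\le2N_2$, and symmetrically for option 2. Agent $k$ samples one of them at least $t/3$ times by time $t$. Considering the last such sample gives $N_1,N_2\in[t/7,Kt]$ for large $t$.

Put $P=\sqrt{N_1N_2}(\sqrt{N_1}+\sqrt{N_2})$. Then

$$\frac P{\sqrt{\ell_t}}(Q_1^k-Q_2^k)=\frac P{\sqrt{\ell_t}}\left(\frac{(Bw_1)_k}{N_1}-\frac{(Bw_2)_k}{N_2}\right)-(N_1-N_2).$$

Define $\tilde h_k$ by writing the right side as $\tilde h_k-(Bu)_k$, and put $p_k=\sqrt{r_t}(\Gamma S)_k$. Since $N_i=(d_k+1)t/2+O(|(Bu)_k|+\log t)$, the mean value theorem gives

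$$P/N_i=\sqrt{2(d_k+1)t}+O\big((|(Bu)_k|+\log t)/\sqrt t\big).$$

Also $w_1-w_2=S+O(\log^2t)$, because the difference consists of $O(\log t)$ auxiliary normals. Thus, for a deterministic $C'$ and all large $t$,

$$|\tilde h_k|,\,|p_k|\le C'Z_t\nu_t,\qquad |\tilde h_k-p_k|\le C'Z_t|(Bu)_k|/\sqrt{\ell_t}+r_t .$$

If $|(Bu)_k|\le C'Z_t\nu_t$, take $h_k=\tilde h_k$. Otherwise take $h_k=p_k$, which gives the same sign in (3). Both choices satisfy (4). At the finitely many early times take $h=\tilde h$. ∎

From now on $y(t)$ denotes $u(t)/t$. This does not change its accumulation points.

**Lemma 2 (Potential)** *Let $\Phi(y)=y\cdot By/2$. Almost surely $\Phi(y(t))$ converges to a limit $\Phi_\infty\le0$, and every accumulation point $y$ is an equilibrium with $\|By\|_1=-2\Phi_\infty$.*

**Proof of Lemma 2** The function $E(y)=\|By\|_1+y\cdot By$ is nonnegative on the cube and vanishes exactly at equilibria. Since $y(t+1)-y(t)=(\zeta(t)-y(t))/(t+1)$, Lemma 1 gives

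$$\Phi(y(t+1))-\Phi(y(t))\le\frac{-E(y(t))+o(1)}{t+1}. \tag{6}$$

Two equilibria $y,y'$ in the same relatively open face of the cube satisfy $(y-y')\cdot By=(y-y')\cdot By'=0$, so $\Phi(y)=\Phi(y')$. Hence $\Phi$ takes finitely many values on equilibria.

On the preimage of a compact interval avoiding these values, $E$ is bounded away from zero. By (6), such an interval cannot be crossed upward at large times. Therefore $\Phi(y(t))$ converges.

If $E(y(t))\ge2\delta$, then $E\ge\delta$ throughout $[t,(1+\delta')t]$ for some $\delta'>0$ depending only on $\delta$ and $G$. By (6), $\Phi$ then falls by a fixed amount when $t$ is large. This can happen only finitely often, so $E(y(t))\to0$. ∎

**Lemma 3 (Recurrence of Noise Patterns)** *Let $g\in\operatorname{range}\Gamma_M$, $\eta>0$ and $b\ge1$. Let $\psi^+,\psi^-$ be Lipschitz functions on $[0,b]$ that vanish at $0$ and agree on $[0,1]$. For each $T$, let $\psi_T$ be an $\mathcal F_T$-measurable choice between them. Almost surely, for infinitely many $T$,*

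$$|h_M(t)-\nu_T\psi_T(t/T)g|\le\eta\nu_T\qquad\text{for all }N\le t\le bT. \tag{7}$$

**Proof of Lemma 3** Choose $\lambda$ with $\Gamma_M\lambda=g$. The paths $\phi^\pm(\tau)=\lambda\psi^\pm(\tau)/\sqrt\tau$ are continuous and vanish at $0$. For small $\eta'>0$, define two kinds of events:

- $\mathcal A_T$: for all $t\le T$, $S(t)/\sqrt T$ is within $\eta'$ of $\phi^\pm(t/T)$.
- $\mathcal B_T^\pm$: for all $T\le t\le bT$, $(S(t)-S(T))/\sqrt T$ is within $\eta'$ of $\phi^\pm(t/T)-\phi^\pm(1)$.

Uniformly on $N\le t\le bT$, we have $\sqrt{r_t/r_T}-\sqrt{t/T}\to0$, and the error in (4) is $o(\nu_T)$. So for large $T$, $\mathcal A_T$ and the chosen $\mathcal B_T^\pm$ together imply (7).

By Donsker's theorem and the full support of Wiener measure, each of these events has probability bounded away from zero for large $T$. Up to an event of vanishing probability, $\mathcal A_T$ contains the analogous event with tolerance $\eta'/2$ for the walk whose first $\lfloor\sqrt T\rfloor$ increments are set to zero.

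Apply (2) at time $\lfloor\sqrt T\rfloor$, and then at time $T$ separately for each choice of sign. Every $\Omega\in\mathcal F_\infty$ of positive probability therefore meets the event (7) with probability bounded away from zero. It follows that the event "(7) fails for all $T\ge T_0$" is null for each $T_0$. ∎

The next lemma is deterministic. It says that a trajectory which avoids linear growth in both time directions must stay close to balance.

**Lemma 4 (Confinement)** *Let $H$ be a symmetric $m\times m$ matrix, $z\in(-1,1)^m$, and $q(Y)=Y\cdot HY$. There are $\theta,C_0>0$, depending only on $H$ and $z$, with the following property. Let $n$ be an integer and $1\le\rho\le n$. Suppose that $|HY_n|<\theta n$ and that, for $0\le s<n$ and all $k$,*

$$Y_{s+1}=Y_s+\zeta_s-z,\quad \zeta_s\in\{\pm1\}^m,\quad \zeta_{s,k}(e_s-HY_s)_k\ge0,\quad |e_s|\le\rho+\theta|s| .$$

1. *Then $q(Y_0)\ge-C_0\rho^2$.*
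2. *If the displayed conditions also hold for $-n\le s<0$, and $|HY_{-n}|<\theta n$, then $|HY_0|\le C_0\rho$.*

**Proof of Lemma 4** Write $q_s=q(Y_s)$. In each coordinate,

$$(HY_s-e_s)_k(\zeta_{s,k}-z_k)\le-(1-|z_k|)\,|(HY_s-e_s)_k| .$$

The steps of $Y$ are bounded. Hence there are $\kappa>0$ and $C_1\ge1$, independent of $\theta$, such that

$$q_{s+1}-q_s\le-\kappa\max(|HY_s|,|HY_{s+1}|)+C_1(\rho+\theta|s|). \tag{8}$$

We have $q(Y)=HY\cdot H^+HY$, where $H^+$ is the pseudoinverse. So there is $\beta\in(0,1/2]$ with $4\beta\sqrt{|q(Y)|}\le\kappa|HY|$ for all $Y$. Set

$$\theta=\min(\beta^2/C_1,\,4\beta^2/\kappa),\qquad b_s=C_1\rho/\beta+\beta s .$$

The last term in (8) is then at most $\beta b_{|s|}$.

If $q_s\le-b_s^2$ for some $0\le s<n$, then $q_{s+1}\le-b_s^2-3\beta b_s\le-b_{s+1}^2$. But $q_n\le-b_n^2$ would give $|HY_n|\ge\theta n$. Therefore $q_s>-b_s^2$ for $0\le s\le n$, which proves part 1.

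Similarly, $q_{-s}\ge b_s^2$ implies $q_{-s-1}\ge b_s^2+4\beta b_s-\beta b_{s+1}\ge b_{s+1}^2$. Under the hypothesis of part 2, this forces $q_0<b_0^2$. Summing (8) over $0\le s<\lceil\rho\rceil$ now gives $\sum_s|HY_s|=O(\rho^2)$. One term is $O(\rho)$, and bounded steps give $|HY_0|=O(\rho)$. ∎

**Lemma 5 (Instability)** *Fix an equilibrium $z$ with nonempty mixed set $M$, and let $H$ be the principal submatrix of $B$ on $M$. Let $\Omega_z$ be the event that $(Bu(t))_M=o(t)$ and that eventually $\zeta_k(t)=z_k$ for all $k\notin M$.*

1. *If some $v\in\ker H$ has $\Gamma_M^{\top}v\ne0$, then $\limsup_t\max_{k\in M}|y_k(t)|=1$ almost surely on $\Omega_z$.*
2. *If there is no such $v$ and $H$ has a negative eigenvalue, then $\mathbb P(\Omega_z)=0$.*

**Proof of Lemma 5** Put $V(t)=(u(t)-tz)_M$. On $\Omega_z$ we have $(Bu)_M=HV+O(1)$. So $V$ obeys the recursion of Lemma 4 with thresholds $e(t)=h_M(t)+O(1)$, and $HV=o(t)$.

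*Part 1.* Apply Lemma 4(2) around time $t$, with $n=\lfloor t/2\rfloor$ and $\rho=O(t\epsilon_t)$. This gives $|HV(t)|=O(t\epsilon_t)$, and hence

$$q(V(t))=O(t^2\epsilon_t^2)=o(t\nu_t). \tag{9}$$

On $\Omega_z$, all accumulation points lie in the polytope

$$\mathcal Z=\{y\in[-1,1]^K:\ y=z\text{ off }M,\ (By)_M=0\}.$$

Let $g=\Gamma_M\Gamma_M^\top v$, so that $g\cdot v>0$. Every maximizer of $g\cdot y_M$ on $\mathcal Z$ has $\max_{k\in M}|y_k|=1$, since otherwise we could add a small multiple of $v$.

Fix a maximizer $z'$. Using $H(z'-z)_M=0$ and then the threshold rule,

$$q(V(t+1))-q(V(t))=2HV\cdot(\zeta-z')_M+O(1)\le2e(t)\cdot(\zeta-z')_M+O(1).$$

Apply Lemma 3 with $\psi^\pm(\tau)=\min(\tau/\delta,1)$, $\eta=\delta$ and $b=1$. For the resulting times $T$, sum the last inequality over $\delta T\le t<T$ and divide by $2T\nu_T$. By (9),

$$g\cdot(y(T)-z')_M\ge-O(\delta)-o(1),$$

where the implied constant does not depend on $\delta$. Let $\delta\to0$ along a sequence. The set of accumulation points is closed, so it contains a maximizer.

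*Part 2.* The hypothesis gives $\operatorname{range}\Gamma_M\subseteq\operatorname{range}H$. The columns of $\Gamma_M$ indexed by $M$ form an invertible diagonal matrix times $H$. Comparing ranks shows that the two ranges are equal. Put

$$p(t)=\sqrt{r_t}\,\Gamma_MS(t),\qquad x(t)=HV(t)-p(t).$$

Both lie in $\operatorname{range}H$. Suppose $\mathbb P(\Omega_z)>0$. We show that $x(T)$ is of order $r=r_T$, and that a fluctuation of that order then causes escape.

For $T_1\in\{T,\,T+\lceil r\rceil\}$ and $|s|\le n=\lfloor T/2\rfloor$, set

$$Y_s=V(T_1+s)-H^+p(T_1),\qquad e_s=e(T_1+s)-p(T_1).$$

On $\Omega_z$, for large $T$, these obey the recursion and sign condition of Lemma 4. Also $HY_0=x(T_1)$ and $HY_{\pm n}=o(T)$. By (1) and (4),

$$|e_s|\le C\sqrt r\,|S(T_1+s)-S(T_1)|+CZ_{T_1+s}^2r+O(\epsilon_T|s|).$$

By Doob's inequality, with probability tending to one, $Z_t\le2Z_T$ whenever $|t-T|\le\nu_T$. For the remaining $t=T_1+s$ we have $Z_t^2r=O(r\log\log T)=o(|s|)$. Thus on $\Omega_z$, outside an event of vanishing probability, $|e_s|\le\rho+\theta|s|$ with

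$$\rho=C''r(Z_T^2+D),\qquad D=\sup_s\left(\frac{|S(T_1+s)-S(T_1)|}{\sqrt r}-\frac{\theta'|s|}{r}\right). \tag{10}$$

Here $C'',\theta'>0$ are deterministic. When only $s\ge0$ is needed, we restrict the supremum accordingly and call it $D^+$.

The variables $Z_T$ are tight, since $\mathbb E|w_i(T)|^2\le KT$. The variables $D$ and $D^+$ are also tight. This follows by applying, to each coordinate and each time direction, the bound $\mathbb P(\exists s:\ W_s\ge a+bs)\le e^{-2ab}$ for a standard Gaussian walk $W$ and $a,b>0$. In particular, $\rho\le n$ with probability tending to one.

Take $T_1=T$. Lemma 4(2) yields a constant $L$ such that

$$\mathcal A_T=\{|x(T)|\le Lr,\ Z_T\le L\}\in\mathcal F_T\quad\text{satisfies}\quad\liminf_T\mathbb P(\Omega_z\cap\mathcal A_T)>0 .$$

Now take $T_1=T+\lceil r\rceil$. Let $a$ be an eigenvector of $H$ with negative eigenvalue, and choose $\lambda$ with $\Gamma_M\lambda=-a$. Choose $L'$ with $\mathbb P(D^+\le L')\ge1/2$ for all large $T$. For a constant $J$, put

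$$\mathcal B_T=\{|S(T_1)-S(T)-J\sqrt r\,\lambda|\le\sqrt r\}\cap\{D^+\le L'\}.$$

The two events use disjoint increments after time $T$. So $\mathcal B_T$ is independent of $\mathcal F_T$, and for fixed $J$ its probability is bounded away from zero.

On $\Omega_z\cap\mathcal A_T\cap\mathcal B_T$ we have $x(T_1)=Jra+O(r)$ for large $T$, with a constant independent of $J$. Therefore

$$q(Y_0)=x(T_1)\cdot H^+x(T_1)=r^2\big(J^2\,a\cdot H^+a+O(J+1)\big).$$

Lemma 4(1) and (10) bound $q(Y_0)/r^2$ below by a constant independent of $J$. Since $a\cdot H^+a<0$, these statements conflict when $J$ is large. Hence $\mathbb P(\Omega_z\cap\mathcal A_T\cap\mathcal B_T)\to0$, contradicting (2). ∎

**Proof of Theorem 1** If $G$ is complete, then $\Phi(y)=(\sum_ky_k)^2/2\ge0$. Lemma 2 gives $\sum_ky_k(t)\to0$. All agents are twins, so $y(t)\to0$.

Otherwise $G$ contains an induced path on three vertices. The vector $v$ equal to $(1,-1,1)$ on this path and zero elsewhere has $v\cdot Bv=-1$, so $B$ has a negative eigenvalue.

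If $\Phi_\infty<0$, every accumulation point has $By\ne0$ and hence a specialized agent. Thus $\max_k|y_k(t)|\to1$. If $\Phi_\infty=0$, then $By(t)\to0$, which is the event $\Omega_z$ for $z=0$. One of the two parts of Lemma 5 applies, and part 2 of the theorem follows.

If $B$ is invertible or $G$ is regular, then $\Gamma^\top v=0$ for every $v\in\ker B$. Lemma 5(2) then gives

$$\Phi_\infty<0\quad\text{almost surely}, \tag{11}$$

which proves part 3. ∎

## B Proof of Theorem 2

*Part 1.* The first claim is in Lemma 2. Choose one equilibrium $z$ in each relatively open face of the cube that contains one. Let $M$ and $H$ be as in Lemma 5. If $y(t)$ converges to a nondegenerate equilibrium in that face, then (3) shows that $\Omega_z$ occurs.

Suppose $j,k\in M$ are adjacent and are not twins. The vector $v$ with $v_j=1$, $v_k=-1$ and zeros elsewhere has $v\cdot Hv=0$. So either $H$ has a negative eigenvalue or $v\in\ker H$. Also $\Gamma_M^\top v\ne0$, because rows $j$ and $k$ of $\Gamma$ have different supports. Thus one of the parts of Lemma 5 applies, and such convergence has probability zero. There are finitely many faces, and twins always have equal coordinates, so part 1 follows.

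*Part 2.* Fix a deterministic $\Lambda$ for which (1) has positive probability. For $L>0$, let $\mathcal E_L$ be the event that (1) holds after adding $Ly_j^*$ to the first reward of each agent $j$ from option 1. Translating finitely many Gaussian coordinates preserves null sets, so $\mathbb P(\mathcal E_L)>0$.

Work on $\mathcal E_L$, and let $\tilde Q$ be the indices computed from the modified rewards and the actual counts. Then

$$Q_1^k=\tilde Q_1^k-L(By^*)_k/N_1^k,\qquad Q_i^k=\tilde Q_i^k\quad(i\ge2). \tag{12}$$

The indices $\tilde Q$ satisfy (5) uniformly in $L$. The bound on suboptimal samples in Lemma 1 used only options $i\ge2$, so it is also uniform. Hence, for each $\delta>0$ and all $t$ beyond a time independent of $L$,

$$|(Bu(t))_k|\ge\delta t\quad\Longrightarrow\quad\operatorname{sgn}(\tilde Q_1^k-\tilde Q_2^k)=-\operatorname{sgn}(Bu(t))_k. \tag{13}$$

We prove by induction on $t$ that $\zeta_k(t)=y_k^*$ for every specialized agent, provided $L$ is large. Assume this holds before time $t$.

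Let $k$ be mixed, with twin class $\mathcal C$. All its neighbors outside $\mathcal C$ are specialized, so for $s\le t$,

$$(Bu(s))_k=|\mathcal C|\,\big(u_k(s)-(s-N)y_k^*\big).$$

This quantity takes bounded steps, each with the sign of $\zeta_k(s)$. The correction in (12) vanishes for $k$. So by (13), the quantity moves toward zero whenever $s$ is large and its magnitude exceeds $\delta s$. It follows that $u(t)=ty^*+o(t)$, uniformly in $L$.

Now let $k$ be specialized. By nondegeneracy and (13), $\tilde Q_1^k-\tilde Q_2^k$ has sign $y_k^*$ once $t\ge t_1$, where $t_1$ does not depend on $L$. The correction in (12) has the same sign. For $t<t_1$, the difference $\tilde Q_1^k-\tilde Q_2^k$ is bounded independently of $L$, while the correction has magnitude at least $L|(By^*)_k|/(Kt_1)$. A large $L$ therefore closes the induction.

Thus $y(t)\to y^*$ on $\mathcal E_L$, and each specialized agent samples the other optimal option only during initialization. ∎

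**Proof of Corollary 2** Lowering the rewards of option 2 by $\Delta\le T^{-1/2}$ changes a sum of $n\le T$ of them by at most $\sqrt n$. So on $\mathcal E_L$, the modified rewards satisfy (1) up to time $T$ with constant $\Lambda+1$, still centered at the tied means. Choose $L$ for that constant. The induction above runs forward in time, and gives the first claim with $p=\mathbb P(\mathcal E_L)$.

For an isolated agent, the argument for mixed agents with $L=0$ gives $u(T)=o(T)$ on the event (1), uniformly in $\Delta$. Letting $\Lambda\to\infty$ gives the second claim. ∎

## C Proof of Theorem 3

Suppose $y(t)\to y^*$. By (11), some agent is not indifferent at $y^*$. If no agent is indifferent, then all agents are specialized and each has two neighbors of the opposite sign, as claimed.

Otherwise, label the cycle so that agent 0 is not indifferent and agent 1 is. By symmetry, assume $y_0^*=-1$. Then $\zeta_0(t)=-1$ for all $t$ beyond some $t_0$. From $(By^*)_0>0$ we get $y_1^*>0$. Hence $y_2^*=1-y_1^*\in[0,1)$, and agent 2 is also indifferent. We derive a contradiction.

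Put $X=Bu-h$. Then $\zeta_kX_k\le0$, and

$$X_{k+1}-X_k=u_{k+2}-u_{k-1}-(h_{k+1}-h_k). \tag{14}$$

Set $\delta=1/(8K)$, $\eta=\delta/8$ and $\nu=\nu_T$. We use Lemma 3 with $b=21$, with 1-Lipschitz functions $\psi$, and with $g$ having entries in $\{0,\pm1\}$. Only finitely many choices are needed over all labelings, so the lemma holds for all of them simultaneously. Below, $T$ is large and satisfies (7), and all intervals lie in $[N,21T]$.

We use two observations.

**Order.** *If $y_k^*>y_{k+1}^*$, then every interval of length $\delta T$ contains a time with $X_{k+1}\ge X_k$.*

Indeed, $X_{k+1}<X_k$ implies $\zeta_{k+1}\ge\zeta_k$, while the average of $\zeta$ over such an interval tends to $y^*$.

**Freezing.** *Let $k,k+1$ be indifferent agents covered by (7), and suppose $X_{k+1}-X_k\ge\delta\nu/2$ on an interval.*

- *If one of the agents $k-1,k+2$ has $\zeta=-1$ throughout, then $\zeta_k=1$ after the first $\delta T$ steps.*
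- *If one of them has $\zeta=1$ throughout, then $\zeta_{k+1}=-1$ after the first $\delta T$ steps.*

For the first statement, let $j\in\{k,k+1\}$ be adjacent to the agent with $\zeta=-1$. The quantity $\tilde X_j=(Bu)_j-\nu\psi(t/T)g_j$ is $o(T)$, takes bounded steps, and is within $\eta\nu$ of $X_j$. When $\zeta_{k+1}=-1$, it falls by at least $1/2$. When $\zeta_{k+1}=1$, we have $X_j\le x_j$, where $x_{k+1}=0$ and $x_k=-\delta\nu/2$. So after $\delta T$ steps, $X_j\le x_j+3\eta\nu$ for the rest of the interval. For either value of $j$, this gives $X_k<0$. The second statement follows by reversing signs and orientation.

**Step 1: the form of the limit.** Rows 1 and 2 of $\Gamma$ are independent. Apply Lemma 3 with $(g_1,g_2)=(0,-1)$ and $\psi(\tau)=\tau$. Since $u_3-u_0$ is nondecreasing after $t_0$, (14) gives $X_2-X_1\ge\nu/2$ on $[T,2T]$. Freezing then gives $y_1^*=1$, and so $y_2^*=0$.

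Let $1,\dots,L$ be the maximal arc of indifferent agents starting at 1. Subtracting consecutive equations $(By^*)_k=0$ shows that $y_0^*,\dots,y_{L+1}^*$ repeats the pattern $-1,1,0$. Agent $L+1$ is not indifferent, so its value is not $0$. Its value is not $-1$ either, since that would require $(By^*)_{L+1}=-1+y_{L+2}^*>0$.

Hence $L=3n$, the arc consists of $n$ blocks $(1,0,-1)$, and eventually $\zeta_{3n+1}=1$. Agents $0$ and $3n+1$ have different values, so $0,\dots,3n+1$ are distinct. Rows $1,\dots,3n$ of $\Gamma$ are therefore independent, because row $k$ is the first of them to involve column $k+1$.

Take $g=(0,1,0,\dots,0,1,0)$ on the arc, and put $\beta(t)=u_3(t)-u_0(t)$. Apply Lemma 3 with

$$\psi_T(\tau)=\begin{cases}\tau,&\beta(T)\le8\nu,\\ \min(\tau,2-\tau),&\beta(T)>8\nu.\end{cases}$$

We show that both cases are impossible.

**Step 2: the case $\beta(T)\le8\nu$.** We freeze the specialized agents from right to left. Suppose $\zeta_{3i+1}=1$ on $[\tau_0T,\tau_1T]$.

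On this interval $u_{3i+1}-u_{3i-2}$ is nondecreasing. By (14), $X_{3i}-X_{3i-1}$ is within $2\eta\nu$ of a nondecreasing function plus $\nu t/T$. By Order, it is nonnegative at some time in the first $\delta T$ steps. It is therefore at least $(\delta-4\eta)\nu=\delta\nu/2$ from time $(\tau_0+2\delta)T$ on. Freezing gives

$$\zeta_{3i}=-1\quad\text{on }[(\tau_0+3\delta)T,\ \tau_1T].$$

On this new interval $u_{3i}-u_{3i-3}$ is nonincreasing. So $X_{3i-1}-X_{3i-2}$ is within $2\eta\nu$ of a nonincreasing function minus $\nu t/T$. By Order, it is nonnegative at some time in the last $\delta T$ steps. It is therefore at least $\delta\nu/2$ up to time $(\tau_1-2\delta)T$. Freezing gives

$$\zeta_{3i-2}=1\quad\text{on }[(\tau_0+4\delta)T,\ (\tau_1-2\delta)T].$$

Start with $i=n$ and $[\tau_0,\tau_1]=[1/2,11]$, and iterate down to $i=1$. Since $4n\delta\le1/2$, we obtain $\zeta_3=-1$ on $[T,10T]$. Hence $\beta\le8\nu$ there. On $[9T,10T]$, (14) gives

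$$X_2-X_1\le(8-9+2\eta)\nu<0,$$

which contradicts Order.

**Step 3: the case $\beta(T)>8\nu$.** Put $m=2\nu$, and take $T$ large enough that $m\ge\max(3t_0,9)$. On $[t_0,T]$ we have $|h_1|,|h_2|,|h_3|\le m$. On all of $[t_0,21T]$ we have $|h_1|\le m$ and $h_2\le m$, and $\beta$ is nondecreasing and at least $-m$. Two bounds follow.

- The quantity $(Bu)_1$ rises, by one, only when $\zeta_1=\zeta_2=1$. Otherwise it falls by at least one. Since $\zeta_1=1$ requires $(Bu)_1\le m$, we have $(Bu)_1\le m+1$ throughout.
- If $t\le T$ and $(Bu)_2<-2m$, then $(Bu)_1=(Bu)_2-\beta<-m$. So $\zeta_1=\zeta_2=1$, and $(Bu)_2$ rises. Hence $(Bu)_2\ge-2m-3$ on $[t_0,T]$.

Let $\alpha=u_4-u_1=(Bu)_3-(Bu)_2$, and let $s\in(t_0,T]$ be the first time at which $\beta>4m$. Then $\zeta_3(s-1)=1$, so $(Bu(s-1))_3\le m$. The second bound gives $\alpha(s)\le3m+5$.

From time $s$ on, $\zeta_2=1$ implies $(Bu)_1=(Bu)_2-\beta<-3m$. So $(Bu)_1$ falls whenever it is at least $-3m$. By the first bound, it is at least $-m$ for at most $2m+2$ further steps. Only at those steps can $\zeta_1=-1$, and only then can $\alpha$ rise, by at most two. Therefore

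$$\alpha\le7m+9\le16\nu\quad\text{on }[s,21T].$$

On $[20T,21T]$ we have $h_3-h_2\ge(18-2\eta)\nu$. By (14), $X_3<X_2$ throughout this interval, which again contradicts Order.

Both cases are impossible, so almost surely any limit of $y(t)$ alternates between $+1$ and $-1$. An odd cycle has no such labeling. ∎
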